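# A RELAXED TSENG METHOD FOR FIXED POINT AND SPLIT INCLUSION PROBLEMS UNDER A WEAK MINTY CONDITION: STRONG CONVERGENCE AND OPTIMAL DETERMINISTIC COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a split inclusion problem in real Hilbert spaces, constrained by the common fixed points of finitely many demimetric mappings. Each inclusion involves a maximal monotone operator and an $L$-Lipschitz operator, which need not be monotone. Instead, the solutions satisfy a weak Minty inequality with a known constant $\sigma<1/L$. Under a demiclosedness assumption, we prove strong convergence of an inertial viscosity method of Tseng type that uses neither Lipschitz constants nor operator norms. With step sizes tuned to $L$, it reaches residual $\varepsilon$ after $O((1-\sigma L)^{-1}\varepsilon^{-2})$ evaluations. In high dimension, no deterministic method has a better worst-case order, even for a single equation, and none has a uniform rate when $\sigma L=1$.

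*2020 Mathematics Subject Classification:* 47H09, 47J22, 47J25, 90C60.

*Keywords:* Split inclusion, Tseng method, weak Minty condition, strong convergence, oracle complexity.

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces and let $T:H_1\to H_2$ be bounded and linear. The split feasibility problem of Censor and Elfving [5] asks for a point of one closed convex set whose image under $T$ lies in another. Censor, Gibali and Reich [6] replaced the two sets by solution sets of variational inequalities, and Moudafi [13] by solution sets of inclusions

$$0\in (A+A_1)x, \tag{1.1}$$

where $A$ is single-valued and $A_1$ is maximal monotone. Moudafi required $A$ to be inverse strongly monotone. Izuchukwu, Reich and Shehu [11] obtained weak convergence for operators that are only monotone and Lipschitz continuous.

Mzimela et al. [15] added demimetric mappings $S_1,\dots,S_N$ and studied the following problem:

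$$\text{Find } x\in\bigcap_{i=1}^N F(S_i)\ \text{ such that }\ 0\in(B+B_1)x\ \text{ and }\ 0\in(A+A_1)Tx. \tag{1.2}$$

We denote its solution set by $\Gamma$. Their method is built on a relaxed form of Tseng's step [23],

$$y=J_\lambda^{A_1}(z-\lambda Az),\qquad z^+=(1-\beta)z+\beta y+\beta\lambda(Az-Ay). \tag{1.3}$$

Their main result [15, Theorem 4.2] asserts strong convergence to $p=P_\Gamma f(p)$, for a contraction $f$, when $A$ and $B$ are monotone and Lipschitz continuous. It gives no rate.

In this line of work, monotonicity provides the inequality $\langle u,y-q\rangle\ge0$ for every solution $q$ of (1.1) and all $u\in(A+A_1)y$. This inequality is retained in extensions to pseudomonotone split problems [17] and to non-Lipschitz monotone operators [14]. Motivated by nonconvex-nonconcave games, Diakonikolas, Daskalakis and Jordan [8] relaxed it to the *weak Minty condition*

$$\langle u,y-q\rangle\ge-\sigma\|u\|^2\qquad\text{for all } y \text{ and all } u\in(A+A_1)y. \tag{1.4}$$

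For a single equation with an $L$-Lipschitz operator, they covered the range $\sigma L<1/8$. The range was enlarged to $\sigma L<1/2$ in [18] (see also [3]), and to $\sigma L<1-1/e$ for equations in [9].

Alacaoglu, Kim and Wright [1] reached $\sigma L<1$ for (1.1) by an inexact proximal method. Up to logarithms, their bounds amount to $O((1-\sigma L)^{-3}\varepsilon^{-2})$ evaluations for residual $\varepsilon$. Pethick, Mavrothalassitis and Cevher [19] removed the logarithm in $\varepsilon$ and showed that this range is tight for the relaxed proximal point method. These two papers are the closest to our work. Both treat a single inclusion.

**Remark 1.1.** Two questions arise. Can (1.2) be solved with strong convergence on the whole range $\sigma L<1$? What is the true cost of approaching the end of that range?

We answer both, assuming that the constants in (1.4) and the demimetric constant are known.

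1. If every solution of (1.2) satisfies the weak Minty conditions and the operators are demiclosed at zero, our method converges strongly to $p=P_\Gamma f(p)$ (Theorem 4.3). Every problem admitted in [15] satisfies these hypotheses with $\sigma=0$.
2. With step sizes tuned to the Lipschitz constants, it needs $O((1-\sigma L)^{-1}\varepsilon^{-2})$ evaluations (Theorem 4.4). Here one weak Minty solution suffices, and demiclosedness is not used.
3. This order is optimal among deterministic methods in high dimension, and the condition $\sigma L<1$ cannot be relaxed to $\sigma L\le1$ (Theorem 6.4 and Example 6.5).

To our knowledge, the sharp order in items 2 and 3 is new even for one equation in Euclidean space.

Section 2 collects preliminary facts, Section 3 describes the method, and Section 4 analyses it. Special cases appear in Section 5, the examples proving optimality in Section 6, and concluding comments in Section 7.

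## 2. Preliminaries

Let $H$ be a real Hilbert space. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $F(S)$ for the fixed point set of $S$. The projection onto a nonempty closed convex set $C$ satisfies, for all $q\in C$,

$$\langle x-P_Cx,q-P_Cx\rangle\le0,\qquad \|P_Cx-q\|^2\le\|x-q\|^2-\operatorname{dist}(x,C)^2. \tag{2.1}$$

If $A_1$ is maximal monotone, then $J_\lambda^{A_1}=(I+\lambda A_1)^{-1}$ is everywhere defined and nonexpansive [2].

**Definition 2.1.** Let $S:H\to H$, $M:H\to2^H$, $\rho<1$ and $\sigma\ge0$.

(a) $S$ is *$\rho$-demimetric* [22] if $F(S)\neq\emptyset$ and, for all $x\in H$ and $q\in F(S)$,

$$\langle x-Sx,x-q\rangle\ge\tfrac{1-\rho}{2}\|x-Sx\|^2. \tag{2.2}$$

(b) $M$ is *demiclosed at zero* if $y_n\rightharpoonup q$, $u_n\in My_n$ and $u_n\to0$ imply $0\in Mq$.

(c) $M$ is *$\sigma$-cohypomonotone* [7] if $\langle u-u',y-y'\rangle\ge-\sigma\|u-u'\|^2$ whenever $u\in My$ and $u'\in My'$.

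(d) The set of *weak Minty points* of $M$ is

$$Z_\sigma(M)=\{q\in H:\ \langle u,y-q\rangle\ge-\sigma\|u\|^2\ \text{ for all } y\in H,\ u\in My\}.$$

In (a), the set $F(S)$ is closed and convex. Indeed, taking $x=q$ shows that it consists exactly of the points $q$ satisfying (2.2) for all $x$.

**Lemma 2.2.** *Let $M=A+A_1$, where $A:H\to H$ is $L$-Lipschitz and $A_1$ is maximal monotone, and let $0\le\sigma<1/L$.*

(i) *$Z_\sigma(M)$ is a closed convex subset of $M^{-1}(0)$.*

(ii) *If $M$ is $\sigma$-cohypomonotone, then $Z_\sigma(M)=M^{-1}(0)$ and $M$ is demiclosed at zero.*

*Proof.* (i) The set is defined by continuous affine inequalities, so it is closed and convex. Let $q\in Z_\sigma(M)$ and $\sigma<\lambda<1/L$. The contraction $y\mapsto J^{A_1}_\lambda(q-\lambda Ay)$ has a fixed point $y$, and $u=(q-y)/\lambda\in My$. Hence $-\lambda\|u\|^2\ge-\sigma\|u\|^2$, so $u=0$ and $y=q$.

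(ii) Taking $u'=0$ in Definition 2.1(c) gives $M^{-1}(0)\subset Z_\sigma(M)$. Suppose $y_n\rightharpoonup q$, $u_n\in My_n$ and $u_n\to0$. Passing to the limit in (c) with $(y',u')=(y_n,u_n)$ gives $q\in Z_\sigma(M)$. Now apply (i). □

For such $A$ and $A_1$, and for $\lambda>0$, we use the forward-backward point and residual

$$\hat y=J^{A_1}_{\lambda/4}\big(x-\tfrac\lambda4Ax\big),\qquad r^A_\lambda(x)=\|x-\hat y\|. \tag{2.3}$$

They satisfy

$$\hat u:=\tfrac4\lambda(x-\hat y)+A\hat y-Ax\in(A+A_1)\hat y,\qquad \|\hat u\|\le\big(\tfrac4\lambda+L\big)r_\lambda^A(x). \tag{2.4}$$

**Lemma 2.3.** ([24]) *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

## 3. Proposed algorithm

**Assumption 3.1.**

**Condition A.**

1. $T:H_1\to H_2$ is bounded and linear. The operators $B_1$ on $H_1$ and $A_1$ on $H_2$ are maximal monotone.
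2. $B:H_1\to H_1$ and $A:H_2\to H_2$ are Lipschitz continuous, with constants $L_B,L_A>0$.
3. $S_1,\dots,S_N:H_1\to H_1$ are $\rho$-demimetric, and $f:H_1\to H_1$ is a contraction with constant $k\in[0,1)$.
4. Numbers $\sigma_A\in[0,1/L_A)$ and $\sigma_B\in[0,1/L_B)$ are given such that
$$\Gamma^*:=Z_{\sigma_B}(B+B_1)\cap T^{-1}\big(Z_{\sigma_A}(A+A_1)\big)\cap\bigcap_{i=1}^NF(S_i)\ne\emptyset.$$

**Condition B.** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\epsilon_n\ge0$ and $\epsilon_n/\alpha_n\to0$.

**Condition C.** $\Gamma^*=\Gamma$, and $A+A_1$, $B+B_1$ and all $I-S_i$ are demiclosed at zero.

By Lemma 2.2, Condition A alone makes $\Gamma^*$ a closed convex subset of $\Gamma$.

We first describe the replacement for (1.3). It acts on one triple $(A,A_1,\sigma)$ and produces a half-space separating a given point from the weak Minty points.

**Procedure 3.2.** The input is a point $x$ and a step size $\lambda>\sigma$ with $r:=r_\lambda^A(x)>0$. Let $\hat y$ be as in (2.3), and put

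$$\delta=1-\sigma/\lambda,\qquad \beta=\delta/128.$$

With each pair $(z,s)$ associate

$$y=J_\lambda^{A_1}s,\qquad e=s+\lambda Ay-z,\qquad u=s-y+\lambda Ay\in\lambda(A+A_1)y.$$

A *step with relaxation* $\omega$ replaces $(z,s)$ by

$$z^+=z-\omega u,\qquad s^+=s-\tfrac12e. \tag{3.1}$$

**Phase 1:** Start from $z=x$ and $s=\hat y+4(x-\hat y)-\lambda Ax$, for which $y=\hat y$. Take steps with $\omega=0$ until $\|e\|\le r/16$. Call the resulting pair $(z_0,s_0)$.

**Phase 2:** Take steps with $\omega=\beta$, producing $(z_j,s_j)$ and the associated $y_j,e_j,u_j$. Put

$$h_j(q)=\langle u_j,y_j-q\rangle+(1-\delta)\|u_j\|^2,\qquad D_m=\Big\{q:\sum_{j=0}^{m-1}h_j(q)\ge0\Big\}.$$

Return $D=D_m$ at the first $m$ for which

$$\operatorname{dist}(x,D_m)\ge(1+\beta m)\,r/24. \tag{3.2}$$

**Step size test:** Check the inequality

$$\lambda^2\|Aa-Aa'\|^2\le(1-\delta/2)\|a-a'\|^2 \tag{3.3}$$

for the pair $(x,\hat y)$ at the start, and for the pairs $(y^+,y)$ and $(y^+,\hat y)$ after every step. If it fails, stop and *reject* $\lambda$.

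**Algorithm 3.3. Initialization Step:** Choose $x_0,x_1\in H_1$, $\lambda_1>\sigma_A$ and $\nu_1>\sigma_B$.

**Step 1:** Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$, and compute

$$w_n=x_n+\theta_n(x_n-x_{n-1}),$$
$$r_n=\max\Big\{r^A_{\lambda_n}(Tw_n),\ r^B_{\nu_n}(w_n),\ \max_i\|w_n-S_iw_n\|\Big\}.$$

**Step 2:** Set $C_n=H_1$, $\lambda_{n+1}=\lambda_n$ and $\nu_{n+1}=\nu_n$. If $r_n>0$, modify these according to the first case that applies.

(a) If $r_n=r^A_{\lambda_n}(Tw_n)$, run Procedure 3.2 for $(A,A_1,\sigma_A)$ with input $(Tw_n,\lambda_n)$. If it returns $D$, set $C_n=T^{-1}(D)$. If it rejects, set $\lambda_{n+1}=(\lambda_n+\sigma_A)/2$.

(b) If $r_n=r^B_{\nu_n}(w_n)$, run it for $(B,B_1,\sigma_B)$ with input $(w_n,\nu_n)$. If it returns $D$, set $C_n=D$. If it rejects, set $\nu_{n+1}=(\nu_n+\sigma_B)/2$.

(c) If $r_n=\|w_n-S_iw_n\|$, let $C_n$ be the set of all $q$ satisfying (2.2) with $S=S_i$ and $x=w_n$.

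**Step 3:** Compute

$$t_n=P_{C_n}w_n,\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)t_n.$$

**Remark 3.4.**

(1) If $s$ were reset to $z-\lambda Az$ before each step, the update of $z$ in (3.1) would be (1.3). We keep $s$ as a separate variable and reuse the previous value of $A$, an idea due to Popov [20] and used under (1.4) in [3]. Each step costs one evaluation of $A$ and one resolvent.

(2) Projection onto separating half-spaces follows [21, 19], and the viscosity step follows [12]. The averaging of $s$ and the summation of the inequalities $h_j\ge0$ are what yield the first power of $1/\delta$.

(3) The set $D_m$ is stored as one vector and one scalar. If $D=\{q:\langle g,q\rangle\le c\}$ in case (a), then
$$t_n=w_n-\frac{\langle g,Tw_n\rangle-c}{\|T^*g\|^2}\,T^*g.$$
Here $T^*g\ne0$, because $C_n$ contains $\Gamma^*$ but not $w_n$ (Lemma 4.1). Thus $L_A$, $L_B$ and $\|T\|$ are not inputs.

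(4) In [15] the inertial point is multiplied by $1-\alpha_n$. We omit this factor because it moves the limit. On $\mathbb R$, take $A=A_1=B=B_1=0$, $S_i=T=I$ and $f\equiv1$. With $\theta_n=0$ and $\eta_n=1/2$, Algorithm 3.2 of [15] reads $x_{n+1}=\alpha_n+(1-\frac32\alpha_n)x_n$. Its limit is $2/3$, whereas $p=1$. Our proofs use no result of [15].

## 4. Convergence analysis

The first lemma is the core of the paper. It shows that the returned half-space lies at distance at least $r/24$ from $x$, however small $\delta$ is.

**Lemma 4.1.** *Let $A,A_1,\sigma$ be as in Lemma 2.2, with $Z:=Z_\sigma(A+A_1)\ne\emptyset$. Then Procedure 3.2 ends after finitely many steps, and it does not reject if $\lambda\le(\sigma+1/L)/2$. If it returns $D$, then $Z\subset D$, $\operatorname{dist}(x,D)\ge r/24$, and the total number of steps is at most*

$$\frac{128}{\delta}\cdot\frac{24\operatorname{dist}(x,D)}{r}. \tag{4.1}$$

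*Proof.* Suppose that $t:=\lambda L\le(1+\sigma L)/2$. Then $0<t<1$ and
$$2t^3\le t+\max\{0,2t-1\}\le t+\sigma L.$$
Dividing by $2t$ gives $\lambda^2L^2\le1-\delta/2$, so (3.3) always holds.

From now on $\lambda>\sigma$ is arbitrary, and we consider a run in which no test fails. After a translation we may assume $x=0$.

**(a) One-step estimates.** Consider a step with relaxation $\omega$, and put
$$a=\lambda(Ay^+-Ay),\qquad b=(s^+-y^+)-(s-y).$$
Then $y^+-y+b=-e/2$, and $\langle y^+-y,b\rangle\ge0$ because $A_1$ is monotone. Thus $\|y^+-y\|^2\le\frac14\|e\|^2-\|b\|^2$. By (3.3) and $\delta\le1$,

$$\|a+\tfrac12e\|^2+\|a-\tfrac12e\|^2=2\|a\|^2+\tfrac12\|e\|^2\le(1-\tfrac\delta4)\|e\|^2-\|b\|^2.$$

We have $e^+=a+\frac12e+\omega u$ and

$$2\omega\langle u,a+\tfrac12e\rangle\le2\omega\langle u,e\rangle+\|a-\tfrac12e\|^2+\omega^2\|u\|^2.$$

Therefore

$$\|e^+\|^2\le(1-\tfrac\delta4)\|e\|^2-\|b\|^2+2\omega\langle u,e\rangle+2\omega^2\|u\|^2. \tag{4.2}$$

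Next put $d=z-y=u-e$. Then $d^+=u+\xi$ with $\xi=b-\frac12e-\omega u$. Since $\|d^+\|^2\ge\|u\|^2+2\langle u,\xi\rangle$,

$$\|d^+\|^2-\|d\|^2\ge\langle u,e\rangle-\|e\|^2-2\omega\|u\|^2+2\langle u,b\rangle. \tag{4.3}$$

**(b) The step count.** Write $v=y+u=z+e$. At the start of Phase 1, both $v$ and $e$ equal $\hat v=-3\hat y+\lambda(A\hat y-Ax)$. By (3.3),

$$\|\hat v\|\le4r,\qquad\|\hat v+\hat y\|\le3r,\qquad\langle\hat v,\hat y\rangle\le-2r^2. \tag{4.4}$$

By (4.2) with $\omega=0$, after $j$ steps of Phase 1 we have $\|e\|^2\le16r^2\exp(-j\delta/4)$. So this phase takes at most $\lceil34/\delta\rceil\le1/\beta$ steps.

If Phase 2 stops at $m$, the total is at most $(1+\beta m)/\beta$. Then (3.2) gives both (4.1) and $\operatorname{dist}(x,D)\ge r/24$. Each $h_j$ is nonnegative on $Z$, so $Z\subset D_m$ for all $m$.

It remains to prove that Phase 2 stops. Suppose that it does not.

**(c) An energy inequality.** Define

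$$g_j=(2\beta\delta-\beta^2)\|u_j\|^2-2\beta\langle u_j,e_j\rangle,\qquad G_m=\sum_{j<m}g_j,\qquad \Phi_j=4\beta\|d_j\|^2-\|e_j\|^2.$$

For every $q$ we have $\langle u_j,z_j-q\rangle=h_j(q)+\delta\|u_j\|^2-\langle u_j,e_j\rangle$. Hence

$$\|z_{j+1}-q\|^2=\|z_j-q\|^2-g_j-2\beta h_j(q). \tag{4.5}$$

Now estimate $g_j+\Phi_{j+1}-\Phi_j$ by (4.2) and (4.3) with $\omega=\beta$. The terms in $\langle u_j,e_j\rangle$ cancel, and $\|b\|^2+8\beta\langle u_j,b\rangle\ge-16\beta^2\|u_j\|^2$. This gives

$$\begin{aligned}g_j+\Phi_{j+1}-\Phi_j&\ge(2\beta\delta-27\beta^2)\|u_j\|^2+(\tfrac\delta4-4\beta)\|e_j\|^2\\&=229\beta^2\|u_j\|^2+28\beta\|e_j\|^2.\end{aligned} \tag{4.6}$$

**(d) Boundedness.** Fix $p\in Z$ and put $N_j=\|z_j-p\|^2+\|e_j\|^2$. By (4.5) and (4.6), the sequence $N_j-4\beta\|d_j\|^2$ is nonincreasing. Put
$$Y=y_j-p,\qquad W=v_j-p=Y+u_j,\qquad c=s_j-y_j+\lambda Ap.$$
From $h_j(p)\ge0$ we get $\langle u_j,W\rangle\ge0$, that is, $\langle Y,W\rangle\le\|W\|^2$. Lemma 2.2 gives $-Ap\in A_1p$, so $\langle Y,c\rangle\ge0$. Consequently

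$$\lambda^2\|Ay_j-Ap\|^2=\|(W-c)-Y\|^2\ge\|Y\|^2-2\|W\|^2.$$

On the other hand, (3.3) for $(y_j,\hat y)$ and the triangle inequality give

$$\lambda^2\|Ay_j-Ap\|^2\le\big(\sqrt{1-\delta/2}\,\|Y\|+M_0\big)^2\le(1-\delta/3)\|Y\|^2+M_1,$$

where the constants $M_i$ do not depend on $j$. Since $\|W\|^2\le2N_j$, it follows that $\|Y\|^2\le12N_j/\delta+M_2$. Thus
$$\|d_j\|^2\le2N_j+2\|Y\|^2\le26N_j/\delta+2M_2,$$
and so $N_j-4\beta\|d_j\|^2\ge\frac3{16}N_j-M_3$. Therefore $z_j$, $e_j$, $d_j$ and $u_j$ are bounded.

**(e) Comparison with the starting point.** Monotonicity of $A_1$ and (3.3) for $(y_j,\hat y)$ give $\langle v_j-\hat v,y_j-\hat y\rangle\ge0$. With (4.4) we obtain

$$h_j(\hat v)\le\langle u_j,v_j-\hat v\rangle\le\langle v_j-\hat y,v_j-\hat v\rangle\le\|v_j\|^2+3r\|v_j\|-2r^2.$$

Since $6r\|v_j\|\le r^2+9\|v_j\|^2$, this yields
$$-2h_j(\hat v)\ge3r^2-22\|z_j\|^2-22\|e_j\|^2.$$
Sum (4.5) with $q=\hat v$, recalling that $z_0=0$. Using
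$$\|z_m-\hat v\|^2-\|\hat v\|^2\le\|z_m\|^2+8r\|z_m\|\le r^2+17\|z_m\|^2,$$
we find

$$G_m+r^2+17\|z_m\|^2\ge\beta\sum_{j<m}\big(3r^2-22\|z_j\|^2-22\|e_j\|^2\big). \tag{4.7}$$

**(f) Averaging over $m$.** For a real sequence of polynomial growth, define the weighted mean
$$\mathbb E[X_m]=\sum_{m\ge0}\beta(1+\beta)^{-m-1}X_m.$$
Summing geometric series gives

$$\mathbb E[1]=1,\qquad \mathbb E\Big[\sum_{j<m}X_j\Big]=\frac1\beta\,\mathbb E[X_m],\qquad \mathbb E[(1+\beta m)^2]=5+\beta.$$

By (d), all the means below are finite. Put $X=\mathbb E[G_m]+\|e_0\|^2$. Sum (4.6) over $j<m$ and take means. Since $\Phi_m\le8\beta\|u_m\|^2$ and $\Phi_0\ge-\|e_0\|^2$, we get

$$X\ge28\,\mathbb E\|e_m\|^2\ge0.$$

Taking means in (4.7) then gives

$$2r^2\le\mathbb E[G_m]+22\,\mathbb E\|e_m\|^2+39\,\mathbb E\|z_m\|^2\le39\big(2X+\mathbb E\|z_m\|^2\big). \tag{4.8}$$

If $q\in D_m$, summing (4.5) shows that $G_m\le\|q\|^2-\|z_m-q\|^2$. Since $\|z_m\|^2\le2\|q\|^2+2\|z_m-q\|^2$, we conclude that
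$$2G_m+\|z_m\|^2\le4\operatorname{dist}(0,D_m)^2.$$
By (4.8) and $\|e_0\|\le r/16$,

$$4\,\mathbb E\operatorname{dist}(0,D_m)^2\ge\Big(\frac2{39}-\frac1{128}\Big)r^2>\frac{r^2}{24}.$$

But (3.2) fails for every $m\ge0$, so the left side is at most $4(5+\beta)r^2/576<r^2/24$. This is a contradiction. □

For the rest of this section, and for $p\in\Gamma^*$, put

$$\tau_n=\|w_n-t_n\|,\qquad a_n=\|x_n-p\|^2,\qquad \kappa=\max\Big\{24,\ 24\|T\|,\ \frac2{1-\rho}\Big\},$$
$$E=\sup_n\frac{\epsilon_n}{\alpha_n},\qquad R=\max\Big\{\|x_1-p\|,\ \frac{\|f(p)-p\|+E}{1-k}\Big\}.$$

**Lemma 4.2.** *Under Conditions A and B, Algorithm 3.3 is well defined and has only finitely many rejections. In every iteration without a rejection, $r_n\le\kappa\tau_n$. For every $p\in\Gamma^*$ and $n\ge1$, we have $\|x_n-p\|\le R$ and*

$$a_{n+1}\le(1-(1-k)\alpha_n)a_n-(1-\alpha_n)\tau_n^2+3R\epsilon_n+2\alpha_n\langle f(p)-p,x_{n+1}-p\rangle. \tag{4.9}$$

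*Proof.* By Lemma 4.1 and (2.2), every iteration ends and $\Gamma^*\subset C_n$. Each rejection halves $\lambda_n-\sigma_A$ or $\nu_n-\sigma_B$, so Lemma 4.1 allows only finitely many.

Without a rejection, case (a) gives $r_n\le24\operatorname{dist}(Tw_n,D)\le24\|T\|\tau_n$, because $Tt_n\in D$. Case (b) gives $r_n\le24\tau_n$, and case (c) gives $\tau_n=(1-\rho)r_n/2$.

Since $\|t_n-p\|\le\|w_n-p\|\le\|x_n-p\|+\epsilon_n$,

$$\|x_{n+1}-p\|\le(1-(1-k)\alpha_n)\|x_n-p\|+\alpha_n(\|f(p)-p\|+E).$$

Hence $\|x_n-p\|\le R$ by induction. As $\epsilon_n\le R$, (2.1) gives $\|t_n-p\|^2\le a_n+3R\epsilon_n-\tau_n^2$. Finally,

$$\begin{aligned}a_{n+1}&\le\|\alpha_n(f(x_n)-f(p))+(1-\alpha_n)(t_n-p)\|^2+2\alpha_n\langle f(p)-p,x_{n+1}-p\rangle\\&\le\alpha_nka_n+(1-\alpha_n)\|t_n-p\|^2+2\alpha_n\langle f(p)-p,x_{n+1}-p\rangle,\end{aligned}$$

and (4.9) follows. □

**Theorem 4.3.** *Under Conditions A, B and C, the sequence $\{x_n\}$ generated by Algorithm 3.3 converges strongly to the unique $p\in\Gamma$ with $p=P_\Gamma f(p)$.*

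*Proof.* The set $\Gamma=\Gamma^*$ is nonempty, closed and convex, so the contraction $P_\Gamma f$ has a unique fixed point $p$. Write (4.9) as $a_{n+1}\le(1-(1-k)\alpha_n)a_n+\alpha_n\Psi_n$, where

$$\Psi_n=2\langle f(p)-p,x_{n+1}-p\rangle+3R\frac{\epsilon_n}{\alpha_n}-\frac{(1-\alpha_n)\tau_n^2}{\alpha_n}.$$

By Lemma 2.3 it suffices to prove that $\limsup\Psi_n\le0$. Suppose instead that $\Psi_{n_l}\ge c>0$ along a subsequence. The first two terms of $\Psi_n$ are bounded, so $\tau_{n_l}\to0$. By Lemma 4.2, $r_{n_l}\to0$. Passing to a further subsequence, let $w_{n_l}\rightharpoonup x^*$.

Demiclosedness of $I-S_i$ gives $x^*\in F(S_i)$ for all $i$. The step sizes are eventually constant. So (2.4) provides $\hat y_l$ and $\hat u_l\in(A+A_1)\hat y_l$ with $\hat y_l-Tw_{n_l}\to0$ and $\hat u_l\to0$. Then $\hat y_l\rightharpoonup Tx^*$, and therefore $0\in(A+A_1)Tx^*$. In the same way $0\in(B+B_1)x^*$. Thus $x^*\in\Gamma$.

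Moreover $\|x_{n+1}-w_n\|\le\alpha_n\|f(x_n)-t_n\|+\tau_n$, so $x_{n_l+1}\rightharpoonup x^*$. By (2.1),
$$\limsup_{l\to\infty}\Psi_{n_l}\le2\langle f(p)-p,x^*-p\rangle\le0,$$
which is a contradiction. □

**Theorem 4.4.** *Assume Conditions A and B, with*
$$\alpha_n\le\frac1{n+1},\qquad \lambda_1=\frac{\sigma_A+1/L_A}2,\qquad \nu_1=\frac{\sigma_B+1/L_B}2.$$
*Let $p\in\Gamma^*$, $\varepsilon>0$ and $K_\varepsilon=36\kappa^2R^2/\varepsilon^2$. Then $r_n\le\varepsilon$ for some $n\le K_\varepsilon+1$. Before the first such iteration, the total numbers of steps (3.1) taken for $(A,A_1)$ and for $(B,B_1)$ are at most*

$$\frac{256K_\varepsilon}{1-\sigma_AL_A}\qquad\text{and}\qquad\frac{256K_\varepsilon}{1-\sigma_BL_B},$$

*respectively. Apart from these steps, each iteration evaluates each operator and resolvent at most twice.*

*Proof.* By Lemma 4.1 there are no rejections. From (4.9) and the definition of $R$,

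$$\tau_n^2\le2(a_n-a_{n+1})+6R^2/n.$$

Multiply by $\sqrt n$ and sum over $n\le K$. Summation by parts, together with $a_n\le R^2$ and $\sum_{n\le K}n^{-1/2}\le2\sqrt K$, gives $\sum_{n\le K}\sqrt n\,\tau_n^2\le14R^2\sqrt K$. By the Cauchy-Schwarz inequality,

$$\sum_{n\le K}\tau_n\le6R\sqrt K. \tag{4.10}$$

Suppose that $r_n>\varepsilon$ for all $n\le K$. Then $K\varepsilon\le6\kappa R\sqrt K$, so $K\le K_\varepsilon$.

For $(A,A_1)$ we have $\delta=(1-\sigma_AL_A)/(1+\sigma_AL_A)\ge(1-\sigma_AL_A)/2$. By (4.1), iteration $n\le K$ takes at most $128\kappa\tau_n/(\delta\varepsilon)$ steps for this pair. By (4.10), the total is at most $128K_\varepsilon/\delta$. The count for $(B,B_1)$ is the same, and the last assertion is read off from the algorithm. □

## 5. Special cases of our proposed algorithm

### 5.1. Monotone and cohypomonotone inclusions

**Corollary 5.1.** *Assume Conditions A(1)-(3) and B. Let $\Gamma\ne\emptyset$ and let every $I-S_i$ be demiclosed at zero. Suppose that $A+A_1$ is $\sigma_A$-cohypomonotone and $B+B_1$ is $\sigma_B$-cohypomonotone, with $\sigma_AL_A<1$ and $\sigma_BL_B<1$. Then $x_n\to p=P_\Gamma f(p)$.*

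*Proof.* Lemma 2.2(ii) gives Conditions A(4) and C, so Theorem 4.3 applies. □

When $A$ and $B$ are monotone, as in [15], one takes $\sigma_A=\sigma_B=0$ and arbitrary $\lambda_1,\nu_1>0$. Taking normal cones for $A_1$ and $B_1$ gives the corresponding result for split variational inequalities.

### 5.2. A single inclusion

**Corollary 5.2.** *Let $B$ be $L$-Lipschitz and $B_1$ maximal monotone. Let $0\le\sigma<1/L$, and suppose that some $p\in Z_\sigma(B+B_1)$ satisfies $\|x_1-p\|\le R$. Given $\sigma$ and $L$, one can compute $y$ and $u\in(B+B_1)y$ with $\|u\|\le\varepsilon$ using*

$$O\Big(1+\frac{L^2R^2}{(1-\sigma L)\,\varepsilon^2}\Big)$$

*evaluations of $B$ and of resolvents of $B_1$. The implied constant is absolute.*

*Proof.* In Theorem 4.4 take $A=A_1=0$, $T=S_1=I$, $N=1$, $\rho=0$, $f\equiv x_1$ and $\epsilon_n=0$. Then $\kappa=24$. Since $\nu_1\ge1/(2L)$, (2.4) gives $\|\hat u\|\le9Lr_n$. Apply the theorem with tolerance $\varepsilon/(9L)$. □

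## 6. Examples and optimality

The first example, of a kind used in [18], shows that (1.3) itself cannot cover our range.

**Example 6.1.** On $\mathbb R^2=\mathbb C$, let $A_1=0$ and $Az=e^{i\vartheta}z$ with $3\pi/4\le\vartheta<\pi$. Then $L=1$, and $A$ is $\sigma$-cohypomonotone with $\sigma=-\cos\vartheta<1$. Step (1.3) multiplies $z$ by a number whose real part is
$$1+\beta\lambda(-\cos\vartheta+\lambda\cos2\vartheta)>1.$$
So it moves every $z\ne0$ away from the solution, for all $\lambda,\beta>0$.

We now construct a worst-case operator. Its pattern is suggested by the unitary Hessenberg matrices on which Krylov methods stagnate [10]. The nonlinear term $\phi$ prevents the residual from decaying along the chain.

**Example 6.2.** Fix $n\ge2$, $h>0$ and $\gamma\in[0,1]$. Put

$$a=\sqrt{2\gamma},\qquad \phi(c)=\gamma\max\{0,\min\{c,h-c\}\},\qquad p=-(ah,\dots,ah,h)\in\mathbb R^n.$$

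Given $y\in\mathbb R^n$, let $Y=y-p$ and $c_n=Y_n$. For $j=n-1,\dots,1$, define $c_j$ by

$$(1+a^2)c_j-\phi(c_j)=c_{j+1}+aY_j. \tag{6.1}$$

There is exactly one solution, because $\phi$ is $\gamma$-Lipschitz and $\gamma<1+a^2$. Define $V(y)=(V_1,\dots,V_n)$ by

$$V_1=c_1,\qquad V_{j+1}=ac_j-Y_j\quad(1\le j<n).$$

Then (6.1) becomes

$$aV_{j+1}=c_{j+1}-c_j+\phi(c_j). \tag{6.2}$$

**Lemma 6.3.** *The operator $V$ has the following properties.*

(i) *It is $1$-Lipschitz, and $p$ is its only zero.*

(ii) *$\langle V(y),y-p\rangle\ge-(1-\gamma)\|V(y)\|^2$ for all $y$.*

(iii) *If $i\le n$ and $y_j=0$ for all $j\ge i$, then $V_j=0$ for all $j>i$.*

(iv) *If $y_n=0$, then $\|V(y)\|\ge h/2$.*

*Proof.* (i) Let $\Delta$ denote the difference between values at two points. By (6.2) and $a^2=2\gamma$, for $j<n$,

$$\begin{aligned}(\Delta Y_j)^2-(\Delta V_{j+1})^2&=a^2(\Delta c_j)^2-2\Delta c_j\big(\Delta c_{j+1}-\Delta c_j+\Delta\phi(c_j)\big)\\&\ge2(\Delta c_j)^2-2\Delta c_j\Delta c_{j+1}\ \ge\ (\Delta c_j)^2-(\Delta c_{j+1})^2.\end{aligned}$$

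Summing, and using $c_1=V_1$ and $c_n=Y_n$, gives $\|\Delta V\|\le\|\Delta Y\|$.

Clearly $V(p)=0$. Conversely, if $V(y)=0$, then $c_1=0$, and (6.2) gives $c_j=0$ for all $j$. Hence $Y=0$.

(ii) We have
$$\langle V,Y\rangle=aV_1^2+\sum_{j=2}^{n-1}aV_jc_j+V_nc_n-\sum_{j=1}^{n-1}V_jV_{j+1}.$$
Since $|c-\phi(c)|\le|c|$, (6.2) gives $|c_j-aV_j|\le|c_{j-1}|$ for $j\ge2$. Therefore

$$aV_jc_j\ge\tfrac12(c_j^2-c_{j-1}^2)+\gamma V_j^2,\qquad V_nc_n\ge aV_n^2-\tfrac12V_n^2-\tfrac12c_{n-1}^2.$$

Also $\sum_{j<n}V_jV_{j+1}\le\|V\|^2-\frac12V_1^2-\frac12V_n^2$. Adding these estimates, and using $c_1=V_1$ and $a\ge\gamma$, gives

$$\langle V,Y\rangle\ge aV_1^2+aV_n^2+\gamma\sum_{j=2}^{n-1}V_j^2-\|V\|^2\ge-(1-\gamma)\|V\|^2.$$

(iii) Here $c_n=h$. As $\phi(h)=0$, backward induction in (6.1) gives $c_j=h$ and $V_{j+1}=0$ for $i\le j<n$.

(iv) Suppose that $\|V\|<h/2$, and put $\ell_j=(\sum_{i>j}V_i^2)^{1/2}<h/2$. We claim that $h-c_j\le\ell_j$ for all $j$. This holds for $j=n$, since $c_n=h$.

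The function $\chi(t)=t+\phi(h-t)$ is nondecreasing and equals $(1+\gamma)t$ on $[0,h/2]$. If the claim holds for $j+1$, then (6.2) gives

$$\chi(h-c_j)=h-c_{j+1}+aV_{j+1}\le\ell_{j+1}+a|V_{j+1}|\le\sqrt{1+2\gamma}\,\ell_j\le\chi(\ell_j).$$

Since $\chi$ is strictly increasing on $[\ell_j,h/2]$, the claim holds for $j$. Thus $V_1=c_1\ge h-\ell_1>h/2$, a contradiction. □

A *deterministic method with $K$ evaluations* chooses each of $K$ query points, and then an output point, as an arbitrary function of the operator values received so far. It may know $L$, $\sigma$ and $R$. We pass from Lemma 6.3 to all such methods by the resisting oracle argument of [16], in the form used in [4].

**Theorem 6.4.** *Let $L,R>0$, $0\le\sigma\le1/L$, $K\ge1$ and $\dim H\ge2K+2$. For every deterministic method with $K$ evaluations, there is an $L$-Lipschitz operator $B:H\to H$, demiclosed at zero, with*
$$B^{-1}(0)\subset Z_\sigma(B),\qquad \operatorname{dist}(0,B^{-1}(0))=R,$$
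*such that the output $\bar x$ satisfies*

$$\|B\bar x\|\ge\frac{LR}{2\sqrt{1+2(1-\sigma L)K}}.$$

*Proof.* In Example 6.2 take $n=K+1$, $\gamma=1-\sigma L$ and $h=R/\sqrt{1+2\gamma K}$, so that $\|p\|=R$. For a linear isometry $Q:\mathbb R^n\to H$, put $Bx=LQV(Q^*x)$.

By Lemma 6.3(i) and (ii), $B$ is $L$-Lipschitz, and its zero set $Qp+\ker Q^*$ lies in $Z_\sigma(B)$ and has distance $R$ from the origin. Since $Q^*$ has finite rank, $B$ is demiclosed at zero.

We choose the columns $q_1,\dots,q_n$ of $Q$ while the method runs. Denote its queries by $\xi_1,\dots,\xi_K$ and its output by $\xi_n$. When $\xi_i$ is announced, choose a unit vector $q_i$ orthogonal to $\xi_1,\dots,\xi_i$ and to $q_1,\dots,q_{i-1}$. This is possible because $\dim H\ge2n$.

With this rule, the coordinates $j\ge i$ of $Q^*\xi_i$ vanish. By Lemma 6.3(iii), $B\xi_i$ is then determined by $\xi_i$ and $q_1,\dots,q_i$. So each answer can be given at once and agrees with the final operator.

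The last coordinate of $Q^*\xi_n$ is zero, and Lemma 6.3(iv) gives $\|B\xi_n\|\ge Lh/2$. □

For $\sigma L<1$ and $\varepsilon\le LR/4$, guaranteeing $\|B\bar x\|\le\varepsilon$ in every dimension therefore requires

$$K\ge\frac{3L^2R^2}{32\,(1-\sigma L)\,\varepsilon^2}.$$

This matches Corollary 5.2 up to an absolute constant. The equation $Bx=0$ is an instance of (1.2), and with $T=I$ it can be placed in either inclusion. Hence both step counts in Theorem 4.4 have optimal order in $R/\varepsilon$ and $1-\sigma L$.

For $\sigma L=1$, the lower bound is $LR/2$ for every $K$. In that case one fixed instance already defeats every method that only combines operator values.

**Example 6.5.** Let $U\mathbf e_j=\mathbf e_{j+1}$ be the shift on $\ell_2(\mathbb Z)$, and let $Bx=Ux-\mathbf e_0$. This operator is $1$-Lipschitz, $1$-cohypomonotone and demiclosed at zero. Its only zero is $\mathbf e_{-1}$. The closed span of $\{\mathbf e_j:j\ge0\}$ is invariant under $B$. Thus any method that starts at $0$ and forms linear combinations of earlier points and values of $B$ stays at distance at least $1$ from the solution.

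## 7. Conclusion

In the fixed point and split inclusion problem of [15], monotonicity can be replaced by weak Minty inequalities at the solutions, with known constants satisfying $\sigma L<1$, together with demiclosedness. Strong convergence is retained, still without knowledge of the Lipschitz constants or of $\|T\|$. With tuned step sizes, the method attains the optimal dimension-free deterministic order $(1-\sigma L)^{-1}\varepsilon^{-2}$.

The price is an inner loop, whose full cost is included in our bounds. The optimality statement concerns the weak Minty class. We do not claim it for the monotone or cohypomonotone subclasses, or for the dependence on $\|T\|$, $\rho$ and $N$. The absolute constants have not been optimized, and we report no numerical experiments.

## References

[1] A. Alacaoglu, D. Kim and S.J. Wright, *Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity*, Proc. ICML, 2024.

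[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] A. Böhm, *Solving nonconvex-nonconcave min-max problems exhibiting weak Minty solutions*, Trans. Mach. Learn. Res., 2023.

[4] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., **184** (2020), 71–120.

[5] Y. Censor and T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, **8** (1994), 221–239.

[6] Y. Censor, A. Gibali and S. Reich, *Algorithms for the split variational inequality problem*, Numer. Algorithms, **59** (2012), 301–323.

[7] P.L. Combettes and T. Pennanen, *Proximal methods for cohypomonotone operators*, SIAM J. Control Optim., **43** (2004), 731–742.

[8] J. Diakonikolas, C. Daskalakis and M.I. Jordan, *Efficient methods for structured nonconvex-nonconcave min-max optimization*, Proc. AISTATS, 2021.

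[9] Y. Fan, Y. Li and B. Chen, *Weaker MVI condition: extragradient methods with multi-step exploration*, Proc. ICLR, 2024.

[10] A. Greenbaum and Z. Strakoš, *Matrices that generate the same Krylov residual spaces*, in Recent Advances in Iterative Methods, Springer, 1994, 95–118.

[11] C. Izuchukwu, S. Reich and Y. Shehu, *Relaxed inertial methods for solving the split monotone variational inclusion problem beyond co-coerciveness*, Optimization, **72** (2023), 607–646.

[12] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl., **241** (2000), 46–55.

[13] A. Moudafi, *Split monotone variational inclusions*, J. Optim. Theory Appl., **150** (2011), 275–283.

[14] F. Muñoz García and F. Roldán, *Forward-reflected-backward algorithm with linesearch*, arXiv:2607.20113, 2026.

[15] L. Mzimela, A.A. Mebawondu, A. Maharaj, C. Izuchukwu and O.K. Narain, *A new relaxed Tseng method for finding a common solution of fixed point and split monotone inclusion problems*, Nonlinear Funct. Anal. Appl., **29**(1) (2024), 225–258.

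[16] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[17] A.O.-E. Owolabi, T.O. Alakoya and O.T. Mewomo, *A self-adaptive inertial extragradient method for a class of split pseudomonotone variational inequality problems*, Open Math., (2023), doi:10.1515/math-2022-0571.

[18] T. Pethick, P. Latafat, P. Patrinos, O. Fercoq and V. Cevher, *Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems*, Proc. ICLR, 2022.

[19] T. Pethick, I. Mavrothalassitis and V. Cevher, *Efficient interpolation between extragradient and proximal methods for weak MVIs*, Proc. ICLR, 2025.

[20] L.D. Popov, *A modification of the Arrow-Hurwicz method for search of saddle points*, Math. Notes, **28** (1980), 845–848.

[21] M.V. Solodov and B.F. Svaiter, *A hybrid projection-proximal point algorithm*, J. Convex Anal., **6** (1999), 59–70.

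[22] W. Takahashi, *The split common fixed point problem and the shrinking projection method in Banach spaces*, J. Convex Anal., **24** (2017), 1015–1028.

[23] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., **38** (2000), 431–446.

[24] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), 240–256.
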